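\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\newtheorem{examp}{Example}

\newcommand{\epsi}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\maxiOne}{\ensuremath{\texttt{MAXI}_1}\xspace}
\newcommand{\sat}{\texttt{3SAT}\xspace}
\DeclareMathOperator{\Sol}{Sol}

\title{A Note on the Hardness of Submodular Maximization\\
over Independence Systems, without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of maximizing a submodular function over an independence
system on $n$ elements whose bases all have one size. Kuhnle (2019) proved that
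no polynomial-time algorithm beats the ratio $(2/n)^{1-\epsi}$ unless NP = ZPP.
His proof relies on H{\aa}stad's inapproximability theorem for clique, and so on
the theory of probabilistically checkable proofs. We prove the same theorem
directly from the NP-completeness of \sat, using Gaussian elimination and one
union bound. With one further elementary lemma, the assumption weakens to
P $\neq$ NP.
\end{abstract}

\section{Introduction}
How well a submodular\footnote{That is,
$f(S \cup \{u\}) - f(S) \ge f(T \cup \{u\}) - f(T)$ whenever $S \subseteq T$ and
$u \notin T$.} function can be maximized depends on the structure of the
feasible sets. This note concerns a setting with very little structure. In the
problem \maxiOne of \citet{Kuhnle2019}, the input is a submodular function
$f : 2^U \to \mathbb{R}_{\ge 0}$ and an independence system\footnote{That is, a
nonempty family of subsets of $U$ that is closed under taking subsets.} $\I$ on
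$U$ whose maximal members all have the same size. The goal is to find a member
of $\I$ attaining
\[ OPT = \max_{S \in \I} f(S). \]
The main theorem of \citet{Kuhnle2019} says that \maxiOne is hard to approximate
within $(2/|U|)^{1-\epsi}$. We show that this fact has an elementary
explanation.

\paragraph{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of that theorem
(Theorem~\ref{thm:main}), with the same ratio and the same assumption
NP $\neq$ ZPP. The only hardness result used is the NP-completeness of \sat.
As in the original, the objective is monotone, and even modular. Our instances
also have two disjoint bases, which is the condition under which
\citet{Kuhnle2019} shows that the greedy algorithm has ratio $2/|U|$.
\item We then replace the random choice in the reduction by an explicit formula,
which gives the same hardness assuming only P $\neq$ NP
(Theorem~\ref{thm:det}). The proof of Theorem~\ref{thm:main} does not depend on
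this step.
\end{itemize}

\paragraph{Related work}
\citet{Kuhnle2019} pads the independent sets of a graph with dummy elements and
applies the theorem of \citet{Hastad1999}. The padding is easy, and all of the
gap comes from the cited theorem, whose proof uses the PCP theorem, parallel
repetition and Fourier analysis of the long code. Citing
\citet{Zuckerman2007} instead yields hardness under P $\neq$ NP, at the further
cost of a disperser construction. We know of no other earlier proof. We keep
Kuhnle's padding and his objective function, and we replace the source of the
gap. Our systems do not come from graphs, so we obtain no new proof of
H{\aa}stad's theorem; rather, we show that it is not needed for \maxiOne.

The closest earlier technique is that of \citet{Dobzinski2012}. They turn
value-oracle lower bounds for submodular optimization into computational
hardness by encoding a satisfying assignment with a list-decodable code and
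running the decoder inside the evaluation of $f$. We use their idea inside the
independence test, where only erasures need to be decoded. Encoding an NP
witness so that partial information recovers it goes back to \citet{Gal1999}
and \citet{Kumar1999}. A direct reduction from \sat with gap $n^{1-\epsi}$ was
given by \citet{Mielikainen2004} for the intersection of a matroid and a
greedoid. Their feasible sets are not closed under taking subsets, and that
closure is the main obstacle here.

In coding terms, Lemma~\ref{lem:random} is the standard fact that random linear
codes are list-decodable from erasures; see \citet{Guruswami2003}. The counting
step in Lemma~\ref{lem:explicit} is the footprint bound (see
\citealp{Geil2000}), and its use of sums of powers together with an echelon
basis is in the spirit of \citet{Dvir2012}. Both lemmas are proved in full.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model and notation.
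Section~\ref{sec:hard} contains the whole proof of the hardness theorem.
Section~\ref{sec:det} removes the randomness.

\section{Preliminaries} \label{sec:prelim}
We write $n = |U|$ and $[N] = \{1,\dots,N\}$. Members of $\I$ are
\emph{independent}, and inclusion-maximal members are \emph{bases}. An algorithm
has \emph{ratio} $\alpha$ if it always returns a set $S \in \I$ with
$f(S) \ge \alpha \cdot OPT$. Our reductions produce polynomial-size circuits
that evaluate $f$ and test membership in $\I$. The results therefore hold both
when the algorithm has oracle access to $f$ and $\I$ and when it is given their
descriptions.

For a prime $q$, let $\F_q$ be the field with $q$ elements. Vectors
$a,x \in \F_q^m$ are \emph{orthogonal} if their dot product
$\langle a,x \rangle$ is zero. A truth assignment to $m$ variables is regarded
as a vector in $\{0,1\}^m \subseteq \F_q^m$.

\begin{deff}[\sat]
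Given a formula $\varphi$ on $m$ variables that is a conjunction of distinct
clauses, each with at most three literals, decide whether $\varphi$ is
satisfiable. This problem is NP-complete \citep{Cook1971}. Note that the length
of $\varphi$ is polynomial in $m$.
\end{deff}

\begin{deff}[Spread List]
A list $a_1,\dots,a_N \in \F_q^m$ is \emph{$(r,k)$-spread} if, for any $r$
linearly independent vectors of $\F_q^m$, there are fewer than $k$ indices $i$
such that $a_i$ is orthogonal to all of them.
\end{deff}

\section{Hardness of \maxiOne from Linear Equations} \label{sec:hard}
In this section we reduce \sat to \maxiOne. Only the case $q = 2$ is needed for
Theorem~\ref{thm:main}; larger $q$ will be used in Section~\ref{sec:det}.

The idea is as follows. The elements of the ground set are linear equations in
the variables of $\varphi$. We would like to call a set of equations independent
if one of its solutions satisfies $\varphi$. This is easy to test when the
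solutions are few enough to list. When they are too many, we accept the set
without a test. The resulting family is still closed under subsets, and if the
equations are random, then every set accepted without a test is small.

\begin{deff}[Reduction $\Psi$]
Let $\varphi$ be a formula on $m$ variables, let $1 \le r \le m$, and let
$a_1,\dots,a_N \in \F_q^m$. Put $E = [N] \times \F_q$ and
$U = E \mathbin{\dot\cup} D$, where $D$ consists of $2N$ dummy elements. For
$S \subseteq U$, let
\[ \Sol(S) = \{ x \in \F_q^m : \langle a_i,x \rangle = b
   \text{ for all } (i,b) \in S \cap E \}. \]
Call $S$ \emph{loose} if $|\Sol(S)| \ge q^r$, and \emph{certified} if $\Sol(S)$
contains a satisfying assignment of $\varphi$. The instance
$\Psi(\varphi) = (\I,f)$ is given by
\[ \I = \{ S \subseteq U : |S| \le N, \text{ and $S$ is loose or certified} \},
   \qquad f(S) = |S \cap E|. \]
\end{deff}

\begin{examp}
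Take $q = m = 2$, $r = 1$ and the list $(1,0),(0,1),(1,1)$. Then $E$ consists of
the six equations $x_1 = b$, $x_2 = b$ and $x_1 + x_2 = b$, for $b \in \F_2$.
A set is loose exactly when it contains at most one equation, so $OPT = 1$ if
$\varphi$ is unsatisfiable. If $\varphi = x_1 \wedge \neg x_2$, then
$\{x_1 = 1,\ x_2 = 0,\ x_1 + x_2 = 1\}$ is certified and $OPT = 3$.
\end{examp}

We first check that $\Psi(\varphi)$ is an instance of \maxiOne, whatever list is
used.

\begin{lemma} \label{lem:valid}
Let $\Psi(\varphi) = (\I,f)$. Then
\begin{itemize}
\item[(i)] $\I$ is an independence system, every basis has size $N$, and there
are two disjoint bases;
\item[(ii)] $f$ is monotone and modular, hence submodular;
\item[(iii)] membership in $\I$ can be tested in time polynomial in $m$, $n$ and
$q^r$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(i)}: The empty set is loose because $r \le m$. Deleting elements from
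$S$ can only enlarge $\Sol(S)$, so $\I$ is closed under subsets. Adding a dummy
does not change $\Sol(S)$, so an independent set with fewer than $N$ elements is
not maximal. Splitting $D$ into halves gives two disjoint bases.

\textbf{(ii)}: Adding a new element increases $f$ by $1$ if it lies in $E$, and
by $0$ otherwise.

\textbf{(iii)}: Reject if $|S| > N$. Otherwise solve the equations in $S$ by
Gaussian elimination, which in particular gives $|\Sol(S)|$. If $S$ is loose,
accept. If not, list the fewer than $q^r$ solutions, and accept exactly when one
of them is a satisfying assignment.
\end{proof}

The gap comes from the next lemma.

\begin{lemma} \label{lem:gap}
Let $\Psi(\varphi) = (\I,f)$.
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, then $OPT = N$.
\item[(ii)] If the list is $(r,k)$-spread, then every loose set $S$ has
$f(S) < k$.
\end{itemize}
\end{lemma}
\begin{proof}
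\textbf{(i)}: If $x$ satisfies $\varphi$, then
$\{ (i,\langle a_i,x \rangle) : i \in [N] \}$ is certified, and its size and
value are both $N$.

\textbf{(ii)}: Since $\Sol(S)$ is nonempty, $S$ contains at most one pair
$(i,b)$ for each $i$, so exactly $f(S)$ indices occur in $S$. The set $\Sol(S)$
is a translate of the subspace orthogonal to the corresponding vectors $a_i$.
As $S$ is loose, this subspace has dimension at least $r$. Hence $f(S) < k$.
\end{proof}

A random list is spread, with $k$ independent of its length.

\begin{lemma} \label{lem:random}
Let $2^r = N^2$, and choose $a_1,\dots,a_N \in \F_2^m$ uniformly and
independently. Then the list is $(r,3m)$-spread with probability at least
$1 - N^{-m}$.
\end{lemma}
\begin{proof}
A uniform vector is orthogonal to $r$ given linearly independent vectors with
probability $2^{-r} = N^{-2}$. There are at most $2^{rm} = N^{2m}$ choices of
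the $r$ vectors, and at most $N^{3m}$ choices of $3m$ distinct indices. So the
probability of failure is at most
$N^{2m} \cdot N^{3m} \cdot (N^{-2})^{3m} = N^{-m}$.
\end{proof}

We can now prove Theorem~1 of \citet{Kuhnle2019}.

\begin{theorem} \label{thm:main}
Let $\epsi > 0$. Unless NP = ZPP, no polynomial-time algorithm for \maxiOne has
ratio $(2/|U|)^{1-\epsi}$ or better. This holds even if $f$ is monotone and
modular and $\I$ has two disjoint bases.
\end{theorem}
\begin{proof}
Suppose $\mathcal A$ is such an algorithm, and let $\varphi$ be an instance of
\sat on $m$ variables. Let $N$ be the least power of two with
$N \ge (6m)^{\lceil 1/\epsi \rceil}$, and put $q = 2$ and $r = 2\log_2 N$. Then
$r \le m$ unless $m$ is bounded by a constant, in which case we decide $\varphi$
by exhaustive search.

Choose the list at random and run $\mathcal A$ on $\Psi(\varphi)$, obtaining
$S \in \I$. By Lemma~\ref{lem:valid} this takes polynomial time, since
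$n = 4N$ and $q^r = N^2$ are polynomial in $m$. If $\varphi$ is satisfiable,
then for every list Lemma~\ref{lem:gap}(i) gives
\[ f(S) \ge (2N)^{\epsi - 1} N \ge N^{\epsi}/2 \ge 3m. \]
Thus, if $f(S) < 3m$, we may answer that $\varphi$ is unsatisfiable. If $S$ is
not loose, then it is certified, and we may answer that $\varphi$ is
satisfiable. In the remaining case $S$ is loose and $f(S) \ge 3m$, and we start
again with a new list. By Lemmas~\ref{lem:gap}(ii) and~\ref{lem:random}, this
case has probability at most $N^{-m} \le 1/2$.

This procedure never errs and runs in expected polynomial time. Hence \sat is in
ZPP, and NP = ZPP.
\end{proof}

\section{A Deterministic Reduction} \label{sec:det}
Randomness was used above only to find a spread list. In this section we write
one down over a larger field.

\begin{lemma} \label{lem:explicit}
Let $1 \le r \le m$, and let $q > m^{r^2}$ be prime. For $z \in \F_q^r$, let
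$a_z \in \F_q^m$ have coordinates
\[ (a_z)_i = z_1^{\,i} + z_2^{\,i^2} + \dots + z_r^{\,i^r},
   \qquad i \in [m]. \]
Then this list of $N = q^r$ vectors is $(r,q)$-spread.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_r \in \F_q^m$ be linearly independent, and let $Z$ be the set
of $z$ such that $a_z$ is orthogonal to all of them. We must show that
$|Z| < q$. The set $Z$ depends only on the span of the $y_j$. So we may assume
that the last nonzero coordinate of $y_j$ equals $1$ and is in position $i_j$,
where $i_1 < \dots < i_r$. Each of the polynomials
\[ P_j(z) = \langle y_j,a_z \rangle
   = \sum_{i \le i_j} \sum_{\ell = 1}^{r} (y_j)_i \, z_\ell^{\,i^\ell},
   \qquad j \in [r], \]
vanishes on $Z$.

Give the variable $z_\ell$ the positive real weight $w_\ell$, where $w_1 = 1$
and $w_{\ell+1} = w_\ell/(i_\ell + \frac12)$. Give the monomial
$\prod_\ell z_\ell^{e_\ell}$ the weight $\sum_\ell w_\ell e_\ell$. Put
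$d_j = (i_j)^j$. We claim that $z_j^{d_j}$ is the unique heaviest monomial of
$P_j$. Indeed, the weight $w_\ell \, i^\ell$ of $z_\ell^{\,i^\ell}$ strictly
increases with $i$, so it is enough to compare the monomials with $i = i_j$.
Among these, passing from $\ell$ to $\ell + 1$ multiplies the weight by
$i_j/(i_\ell + \frac12)$. This factor is greater than $1$ for $\ell < j$ and
less than $1$ for $\ell \ge j$, which proves the claim.

Since $P_j$ vanishes on $Z$, any monomial divisible by $z_j^{d_j}$ agrees on $Z$
with a linear combination of strictly lighter monomials. Only finitely many
monomials lie below any given weight. By induction on the weight, every
polynomial therefore agrees on $Z$ with a linear combination of the
$d_1 \cdots d_r$ monomials $\prod_j z_j^{e_j}$ that have $e_j < d_j$ for all
$j$. By interpolation, every function $Z \to \F_q$ is given by a polynomial.
Comparing dimensions, we get $|Z| \le d_1 \cdots d_r \le m^{r^2} < q$.
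\end{proof}

\begin{theorem} \label{thm:det}
Theorem~\ref{thm:main} holds with P = NP in place of NP = ZPP.
\end{theorem}
\begin{proof}
We may assume $\epsi < 1$. Fix an integer $r$ with $(r+1)\epsi \ge 2$, and let
$\varphi$ have $m \ge r$ variables. By Bertrand's postulate there is a prime $q$
with $m^{r^2} < q \le 2m^{r^2}$, and trial division finds one in polynomial
time. Build $\Psi(\varphi)$ from the list of Lemma~\ref{lem:explicit}. Both
$N = q^r$ and $n = (q+2)q^r \le 2q^{r+1}$ are polynomial in $m$, so by
Lemma~\ref{lem:valid} this takes polynomial time.

Let $S \in \I$ be returned by an algorithm with ratio $(2/n)^{1-\epsi}$. If
$\varphi$ is satisfiable, then Lemma~\ref{lem:gap}(i) gives
\[ f(S) \ge q^{-(r+1)(1-\epsi)} \, q^r = q^{(r+1)\epsi - 1} \ge q. \]
If $\varphi$ is unsatisfiable, then $S$ is loose, and $f(S) < q$ by
Lemmas~\ref{lem:gap}(ii) and~\ref{lem:explicit}. Comparing $f(S)$ with $q$
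therefore decides \sat.
\end{proof}

\end{document}
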